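# The Rank of a Hierarchy of Lovász and Schrijver Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $LS_*$ hierarchy strengthens the lift and project method of Lovász and Schrijver [11] by allowing the product of any two derived linear inequalities. Worah [15] showed that a constant number of its rounds is dominated by a constant number of rounds of the tractable hierarchy $SA_*$. We ask whether the $LS_*$ rank itself can be estimated efficiently, and show that it cannot unless P = NP. For every $\varepsilon>0$ it is NP-hard to tell whether an inequality has $LS_*$ rank at most 2 or more than $n^{1-\varepsilon}$, even for systems in $n$ variables with bounded integer coefficients. For systems with rational coefficients written in binary, it is NP-hard to tell whether there is an $LS_*$ refutation of rank 2 or no refutation of rank $n^{1/2-\varepsilon}$, even in the semidefinite version $LS_{+,*}$. Both results hold for instances of $SA_*$ rank at most 2. It follows that for each fixed $r\ge2$, deciding whether $r$ rounds of $LS_*$ give the empty polytope is NP-complete, whereas one round is a linear program of polynomial size.

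## 1 Introduction

A round of the Lovász-Schrijver (LS) hierarchy [11] multiplies the known inequalities by $x_i$ and $1-x_i$, uses $x_i^2=x_i$, and keeps the linear consequences. Lovász and Schrijver also defined a stronger operator $N(K,K)$, in which any two known inequalities may be multiplied. Iterating it gives the system $LS_*$ of Grigoriev, Hirsch and Pasechnik [8], and adding squares gives $LS_{+,*}$. Worah [15] studied $LS_*$ together with $SA_*$, the corresponding strengthening of the Sherali-Adams (SA) hierarchy [14].

In optimization, the appeal of LS and SA is that any fixed number of rounds can be computed in polynomial time. In proof complexity, the same fact says that one can efficiently test for a proof of constant rank. For $LS_*$ this is clear only for the first round, because the second round multiplies the facets of a polytope that may have exponentially many of them.

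Worah avoids this difficulty by showing that $2^r-1$ rounds of $SA_*$ give a *subset* of the polytope given by $r$ rounds of $LS_*$. So a bound at least as good as that of $LS_*$ is computable. This does not tell us what $LS_*$ itself proves, and he remarks that exact separation might be hard, as it is for Gomory-Chvátal cuts.

In this paper we ask for much less than exact separation. Suppose that two rounds of $SA_*$ have already proved an inequality. Can we estimate, even very roughly, how many rounds $LS_*$ needs?

**Results and Techniques:** The rank of a valid inequality is at most $n$, and rank at most 1 can be recognized in polynomial time. Our first result shows that almost nothing in between can be recognized.

**Theorem 5.1.** *Fix $\varepsilon>0$. Given a polytope $K\subseteq[0,1]^n$ described by inequalities with integer coefficients of absolute value at most 500, it is NP-hard to distinguish the following cases.*

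1. *The inequality $\sum_i x_i\le24$ has $LS_*$ rank at most 2, and $K$ has $LS_*$ rank at most 24.*
2. *This inequality, and hence $K$, has $LS_*$ rank greater than $n^{1-\varepsilon}$.*

*This holds even if the inequality is promised to have $SA_*$ rank at most 2.*

The second result concerns refutations and covers the semidefinite operator. Its exponent is smaller, and its instances use one exponentially small constant.

**Theorem 6.1.** *Fix $\varepsilon>0$. Given a polytope $K\subseteq[0,1]^n$ described by rational inequalities written in binary, it is NP-hard to distinguish the following cases.*

1. *$K$ has an $LS_*$ refutation of rank at most 2.*
2. *$K$ has no $LS_{+,*}$ refutation of rank at most $n^{1/2-\varepsilon}$.*

*This holds even if $K$ is promised to have an $SA_*$ refutation of rank at most 2.*

The table shows the resulting complexity of testing for a refutation of rank at most $r$.

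| | LS | SA | $SA_*$ | $LS_*$ | $LS_{+,*}$ |
|---|---|---|---|---|---|
| $r=1$ | P | P | P | P | polynomial size SDP |
| fixed $r\ge2$ | P [11] | P [14] | P [15] | NP-complete (this paper) | NP-hard (this paper) |

To our knowledge, no hardness result was previously known for the last two columns, even without a gap.

Both proofs rest on one geometric fact. A product of two valid inequalities vanishes on a set of points exactly when the two corresponding faces cover the set. From a 3-uniform hypergraph we build a finite set $S$. A 2-colouring of the hypergraph gives two faces covering $S$, and the second round of $LS_*$ can exploit their product. If there is no 2-colouring, then no two proper faces cover $S$. We then encode $S$ by many 0-1 variables, so that each round can make progress on only a few of them. The gaps come from these encodings, and the PCP theorem is not used.

Section 2 contains the definitions. Section 3 proves membership in NP and reviews related work. Section 4 constructs $S$, and Sections 5 and 6 prove the two theorems. We end with open problems. Two routine proofs are deferred to the appendices.

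## 2 Preliminaries and definitions

Every system includes the bounds $0\le x_i\le1$. We write $K_I$ for the convex hull of the 0-1 points of $K$.

**Definition 2.1** ([11, 8]). *Let $P\subseteq[0,1]^n$ be closed and convex. A **$P$-evaluation** is a linear functional $E$ on polynomials of degree at most 2 such that*

1. *$E[1]=1$ and $E[x_i^2-x_i]=0$ for all $i$;*
2. *$E[pq]\ge0$ for all affine functions $p,q$ that are nonnegative on $P$.*

*Let $N_*(P)$ be the set of points $(E[x_1],\dots,E[x_n])$ given by $P$-evaluations. Define $N_{+,*}(P)$ by requiring also that $E[p^2]\ge0$ for all affine $p$.*

These are the operators $N(P,P)$ and $N_+(P,P)$ of [11]. Both are monotone in $P$, and $P_I\subseteq N_{+,*}(P)\subseteq N_*(P)\subseteq P$. If $P$ is a polytope, Farkas' lemma shows that condition 2 need only be checked on a finite description of $P$, so $N_*(P)$ is a polytope too. If an affine function $f$ vanishes on $P$, then $E[fp]=0$ for every affine $p$.

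The *$LS_*$ rank* of an inequality is the least $r$ for which it is valid on $N_*^r(K)$. The $LS_*$ rank of $K$ is the least $r$ with $N_*^r(K)=K_I$. A *refutation* of rank at most $r$ exists when $N_*^r(K)=\emptyset$. The same terms apply to $LS_{+,*}$.

**Definition 2.2** ([15]). *An inequality $p\ge0$ has **$SA_*$ rank** at most $r$ if, modulo the polynomials $x_i^2-x_i$, $p$ is a nonnegative combination of products of at most $r+1$ of the given constraints.*

We write "$x_i=1\Rightarrow f\ge0$" for the linear constraint $f+\Lambda(1-x_i)\ge0$, where the constant $\Lambda$ will be specified. An equation on the right stands for two such constraints. Multiplying by $x_i$ gives $x_if\ge0$, so $E[x_if]\ge0$ for every evaluation.

## 3 The $LS_*$ hierarchy

### 3.1 Algorithmic aspects

For an explicitly given $K$, the $K$-evaluations form a linear program of polynomial size. Further rounds have the following upper bound.

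**Observation 3.1.** *For fixed $r$, deciding whether a given rational inequality is valid on $N_*^r(K)$ is in NP.*

*Proof.* The bit size needed for a single vertex of a rational polytope, and that needed for a single inequality in its description, bound each other up to a factor polynomial in the dimension [13, Theorem 10.2]. Apply this to the polytope of evaluations and to its projection. By induction, each $N_*^i(K)$ with $i\le r$ is described by inequalities of polynomial bit size, possibly exponentially many.

By the theorems of Farkas and Carathéodory, an inequality valid on $N_*^i(K)$ is, modulo the $x_j^2-x_j$, a nonnegative combination of $O(n^2)$ products of two inequalities describing $N_*^{i-1}(K)$. The multipliers can be taken of polynomial bit size. Expanding recursively gives a checkable derivation with $n^{O(r)}$ lines. ∎

**Corollary 3.2.** *For every fixed $r\ge2$, deciding whether $N_*^r(K)=\emptyset$ is NP-complete, and deciding whether $N_{+,*}^r(K)=\emptyset$ is NP-hard. Exactly maximizing $\sum_ix_i$ over $N_*^r(K)$ is NP-hard even for systems with bounded integer coefficients.*

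*Proof.* Combine Observation 3.1 with Theorems 5.1 and 6.1. ∎

### 3.2 Known results

The closest hardness results concern rounding and splitting.

- Eisenbrand [6] showed that membership in the Gomory-Chvátal closure is coNP-complete, and Caprara and Letchford [2] showed that separating split cuts is NP-hard.
- Emptiness of the Gomory-Chvátal closure is NP-complete [5], even inside the unit cube [4].
- Lee [9] proved the corresponding hardness result for the split closure.

For those operators the first round is already hard. Theorem 6.1 is also similar in spirit to the hardness of automating resolution [1], with rank in place of size.

We borrow three ideas. Lower bounds obtained by cutting a very small amount off an integral polytope go back to the chipped and cropped cubes of [3, 7]. Our first round in Section 5 resembles the product used in Worah's example $K^n_\alpha$ [15]. The use of disjoint moves in Lemma 6.5 is modelled on Nisan's block sensitivity argument [12].

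## 4 Covering by two faces

Let $\mathcal H$ be a 3-uniform hypergraph on $[m]$, with $m\ge3$. It is NP-complete to decide whether $\mathcal H$ has a 2-colouring with no monochromatic edge [10]. Put
$$V=\{\pm e_u:u\in[m]\}\cup\{\pm(e_u+e_{u'}+e_{u''}):\{u,u',u''\}\in\mathcal H\}\subseteq\mathbb Z^m.$$
A 2-colouring is the same as a vector $\theta$ with $\theta\cdot v=\pm1$ for all $v\in V$.

On $\mathbb Z_7$ write $j\to i$, and say that $j$ *points to* $i$, if $i-j\in\{1,2,4\}$. This is a tournament in which the three vertices pointing to any given vertex form a directed triangle.

We use coordinates $X_a$ indexed by $a=(i,v)\in A:=\mathbb Z_7\times V$, and call $i$ the *group* of $a$. Write $-a=(i,-v)$, let $\mathbf 1_a$ be the unit vector of $a$, and let $c_a=(\mathbf 1_a+\mathbf 1_{-a})/2$.

**Definition 4.1.** *A **tail** for group $i$ is a vector of one of two types:*

1. *$\frac14\sum_{l=1}^4\mathbf 1_{(j,v_l)}$, where $j\to i$ and $v_1,\dots,v_4\in V$ sum to zero (repetitions are allowed);*
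2. *$\frac13\sum_{j\to i}c_{(j,v)}$, where $v\in V$.*

*The set $S$ consists of the points $12(\mathbf 1_a+t)$, where $a\in A$ and $t$ is a tail for the group of $a$. We call $a$ the **head** of the point.*

The tails of the first type include $c_{(j,v)}$ and $(c_{(j,v)}+c_{(j,v')})/2$. Every point of $S$ has coordinate sum 24. Its entries are integers between 0 and 12, and none of them equals 1.

Define the linear forms
$$\Gamma_i=\sum_vX_{(i,v)},\qquad\Gamma=\sum_i\Gamma_i,\qquad\varphi_i=\tfrac14\Big(\Gamma_i+3\sum_{j\to i}\Gamma_j-\sum_{i\to j}\Gamma_j\Big),$$
and the vectors of linear forms $W_i=\sum_vX_{(i,v)}\,v$. We single out three coordinates,
$$a^+=(0,e_1),\qquad a^-=(0,-e_1),\qquad b=(6,e_2).$$
For $a=(i,v)$, let $\mathcal L_a$ consist of the components of $W_i-\varphi_iv$ and of $W_j$ for all $j\to i$. Put $\psi_a=\varphi_i$, except that $\psi_{a^\pm}=\varphi_0-X_b$.

**Lemma 4.2.** *If $s\in S$ and $s_a>0$, then all forms in $\mathcal L_a$ vanish at $s$, and $\psi_a(s)\ge0$. Moreover $\psi_a(s)=0$ unless $a$ is the head of $s$.*

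*Proof.* Let $i$ be the group of $a$. The triple $(\Gamma_i,\sum_{j\to i}\Gamma_j,\sum_{i\to j}\Gamma_j)$ equals $(12,12,0)$ if $a$ is the head. It equals $(12,0,12)$ or $(4,4,16)$ if $a$ lies in a tail of the first or second type. So $\varphi_i=12$ for the head, and $\varphi_i=0$ otherwise.

The only nonzero $W_j$ is that of the head's group, and it is 12 times the head's vector. That group points to no group met by $s$. This proves the claim about $\mathcal L_a$.

For the head we have $\psi_a\ge12-s_b\ge0$. It remains to check that $s_b=0$ when $a^\pm$ lies in the tail. The head is then not in group 6, since $6\to0$. A tail of the first type stays in group 0, and one of the second type uses only $\pm e_1$. ∎

Call a linear functional $E$ *admissible* if $E[X_af]=0$ and $E[X_a\psi_a]\ge0$ for all $a\in A$ and $f\in\mathcal L_a$.

**Lemma 4.3.** *If $\mathcal H$ is 2-colourable, there are linear forms $h^+,h^-$ with $h^++h^-=\Gamma$ such that every admissible $E$ satisfies*
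$$E[h^+h^-]=0,\qquad E[\Gamma h^\pm]\ge4E[X_{a^\pm}X_b].$$

*Proof.* Take a colouring $\theta$ with $\theta_1=1$. Put
$$g_i=\theta\cdot W_i=\sum_v(\theta\cdot v)X_{(i,v)},\qquad g=\sum_ig_i,\qquad h^\pm=\Gamma/2\pm g.$$
Let $\equiv$ denote equality modulo the span of the products $X_af$ with $f\in\mathcal L_a$. Then
$$X_{(i,v)}g_j\equiv0\quad(j\to i),\qquad X_{(i,v)}g_i\equiv(\theta\cdot v)X_{(i,v)}\varphi_i.$$
Summing over $v$, with weights 1 or $\theta\cdot v$, gives
$$\Gamma_ig_j\equiv g_ig_j\equiv0\quad(j\to i),\qquad g_i^2\equiv\Gamma_i\varphi_i,\qquad\Gamma_ig_i\equiv g_i\varphi_i.\tag{4.1}$$
Hence $g^2\equiv\sum_i\Gamma_i\varphi_i=\Gamma^2/4$, which says that $h^+h^-\equiv0$.

Next, $\Gamma-2\varphi_i=\frac23(\Gamma_i-\varphi_i)+\frac43\sum_{i\to j}\Gamma_j$. So (4.1) gives $\Gamma g_i\equiv2g_i\varphi_i$, and therefore
$$\Gamma h^\pm\equiv2\sum_i(\Gamma_i\pm g_i)\varphi_i=4X_{a^\pm}X_b+4\sum_{a=(i,v):\ \theta\cdot v=\pm1}X_a\psi_a.$$
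Applying $E$ finishes the proof. ∎

**Lemma 4.4.** *If $\mathcal H$ is not 2-colourable, then any two nonzero linear forms that are nonnegative on $S$ are both positive at some point of $S$. In particular, $S$ spans $\mathbb R^A$.*

*Proof.* Suppose that $h,h'$ are nonzero and nonnegative on $S$, and that $hh'=0$ on $S$. We construct a colouring.

Put $H(a)=h(c_a)$ and $\Delta(a)=h(\mathbf 1_a)-H(a)$, so that $\Delta(-a)=-\Delta(a)$. Define $H',\Delta'$ from $h'$ in the same way. Statements (4.2), (A) and (B) below hold for $h'$ as well. The two points with tail $t$ and heads $\pm a$ give
$$h(t)+H(a)\ge|\Delta(a)|.\tag{4.2}$$
In particular $H(a)+H(a')\ge0$ whenever $a,a'$ lie in different groups. This yields:

**(A)** If $H$ is negative somewhere in one group, then it is positive on all other groups.

Also $H$ is positive somewhere. Otherwise $H=0$ by (A), then $\Delta=0$ by (4.2), and so $h=0$.

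Call $a$ *active* if some tail $t$ for its group has both $h(t)+H(a)>0$ and $h'(t)+H'(a)>0$. Each of $h,h'$ is then positive at one of the two points with tail $t$ and heads $\pm a$. Since $hh'=0$, each vanishes at the other point, so $\Delta(a)$ and $\Delta'(a)$ are nonzero. By (4.2), every other tail for this group also witnesses that $a$ is active. Thus:

**(B)** If $a$ is active, then $h(t)=|\Delta(a)|-H(a)$ for every tail $t$ for its group. In particular, $H$ is constant on the union of the three groups pointing to that group.

*Step 1: $H$ and $H'$ are both positive at some coordinate.* Suppose not, and choose $a,a'$ with $H(a)>0$ and $H'(a')>0$. We first show that, after possibly exchanging $(h,a)$ with $(h',a')$:

**(C)** $H'\ge0$ everywhere, $H\ge0$ outside the group of $a'$, and $H>0$ on the groups pointing to that group.

If $H$ and $H'$ both took negative values, then by (A) both would be positive on at least five groups, which is excluded. Suppose just one of them does, say $H$, in group $j$. Then $H>0$ outside group $j$, so $a'$ lies in group $j$, and (C) holds.

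Suppose neither takes a negative value. If $a,a'$ were in the same group, the tail $(c_a+c_{a'})/2$ would make any head for it active, and (B) would give $H(a')=H(a)>0$. So we may assume that the group of $a$ points to that of $a'$. The tail $c_a$ makes $a'$ active, and (C) follows from (B).

Now write $a'=(j,v)$. Choose $i$ with $j\to i$, a coordinate $a''$ in group $i$, and the tail $t=\frac13\sum_{j'\to i}c_{(j',v)}$. Then $h(t)+H(a'')$ is the average of the three nonnegative numbers $H(j',v)+H(a'')$, and likewise for $h'$.

One of the three groups $j'$ points to $j$, and by (C) its term for $h$ is positive. The term $j'=j$ for $h'$ is positive too. So $a''$ is active, and (B) gives $H(a')>0$. This is a contradiction.

*Step 2: the colouring.* Take $a$ with $\alpha=H(a)>0$ and $\alpha'=H'(a)>0$. Its group points to three groups. By (A), both $H$ and $H'$ are nonnegative on one of these, say group $i$. The tail $c_a$ makes the coordinates of group $i$ active. By (B), $h(t)=\alpha$ and $h'(t)=\alpha'$ for every tail $t$ for group $i$.

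Choose groups $j\to j'$ that both point to $i$. On these groups $H=\alpha$ and $H'=\alpha'$. So each $(j',v)$ is active, by the tail $c_{(j,v)}$, and (B) shows that
$$\chi(v):=\frac{\Delta(j',v)}{2\alpha}\in\{1,-1\}.$$
A tail of the first type supported in group $j'$ has $\alpha=h(t)=\alpha+\frac14\sum_l\Delta(j',v_l)$. Hence $\sum_l\chi(v_l)=0$ whenever $v_1+\dots+v_4=0$. For an edge $\{u,u',u''\}$ this gives
$$\chi(e_u)+\chi(e_{u'})+\chi(e_{u''})=\chi(e_u+e_{u'}+e_{u''})=\pm1.$$
So $u\mapsto\chi(e_u)$ is a 2-colouring. ∎

With three factors no colouring is needed. If $W_{0,1}$ is the first component of $W_0$, then $W_{0,1}\mp\varphi_0\in\mathcal L_{a^\pm}$, and
$$-X_{a^+}X_{a^-}X_b=X_{a^-}\cdot X_{a^+}\psi_{a^+}+\tfrac12X_{a^-}\cdot X_{a^+}(W_{0,1}-\varphi_0)-\tfrac12X_{a^+}\cdot X_{a^-}(W_{0,1}+\varphi_0).\tag{4.3}$$
This identity will give both upper bounds on the $SA_*$ rank.

## 5 The rank of an inequality

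**Theorem 5.1.** *Fix $\varepsilon>0$. Given a polytope $K\subseteq[0,1]^n$ described by inequalities with integer coefficients of absolute value at most 500, it is NP-hard to distinguish the following cases.*

1. *The inequality $\sum_i x_i\le24$ has $LS_*$ rank at most 2, and $K$ has $LS_*$ rank at most 24.*
2. *This inequality, and hence $K$, has $LS_*$ rank greater than $n^{1-\varepsilon}$.*

*This holds even if the inequality is promised to have $SA_*$ rank at most 2.*

For each $a\in A$ take a *block* of $M\ge13$ variables $x_{a,1},\dots,x_{a,M}$, so that $n=|A|M$. Substitute $X_a=\sum_jx_{a,j}$ in the forms of Section 4, and put $\ell=24-\Gamma$. The inequality of the theorem is $\ell\ge0$. With $\Lambda=100$, define $K$ by
$$x_{a,j}=1\ \Rightarrow\ \ell=0,\quad\psi_a\ge0,\quad f=0\ \ (f\in\mathcal L_a),\tag{5.1}$$
$$\ell+X_{a^+}\ge0,\qquad\ell+X_{a^-}\ge0,\qquad\ell+X_b\ge0.\tag{5.2}$$
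After multiplication by 4, all coefficients are integers of absolute value at most 500.

For a set $J$ of variables, let $S_J$ be the set of 0-1 points $x$ supported on $J$ with $X(x)\in S$. The functions in (5.1) have absolute value at most 42 on $S_J\cup\{0\}$. So at these points an implication holds strictly when its premise variable is 0. Together with Lemma 4.2, this shows that $S_J\cup\{0\}\subseteq K$.

**Lemma 5.2.** *The inequality $\ell\ge0$ always has $SA_*$ rank at most 2. If $\mathcal H$ is 2-colourable, it has $LS_*$ rank at most 2.*

*Proof.* Products of two constraints give $\ell X_a=0$, $X_a\psi_a\ge0$ and $X_af=0$ for $f\in\mathcal L_a$. Modulo linear multiples of the $\ell X_a$, the product of the three constraints (5.2) equals $576\ell+X_{a^+}X_{a^-}X_b$. Adding (4.3) proves the first claim.

Every $K$-evaluation $E$ is admissible and has $E[\ell X_a]=0$. Hence $E[\ell^2]=24E[\ell]$ and $E[\Gamma h^\pm]=24E[h^\pm]$. By Lemma 4.3,
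$$0\le E[(\ell+X_{a^\pm})(\ell+X_b)]=24E[\ell]+E[X_{a^\pm}X_b]\le6E[4\ell+h^\pm].$$
So both inequalities $4\ell+h^\pm\ge0$ are valid on $N_*(K)$. An $N_*(K)$-evaluation is also a $K$-evaluation, and therefore satisfies
$$0\le E[(4\ell+h^+)(4\ell+h^-)]=16E[\ell^2]=384E[\ell].\qquad∎$$

**Lemma 5.3.** *Suppose that $\mathcal H$ is not 2-colourable. Let $J$ contain at least $13+24r$ variables of every block, and let $\beta_J$ be the average of $S_J$. Then $(1+\eta)\beta_J\in N_*^r(K)$ for all sufficiently small $\eta>0$.*

*Proof.* We use induction on $r$. Every defining constraint of $K$ either vanishes at 0 or is strictly positive somewhere on $S_J$, and hence at $\beta_J$. This settles $r=0$.

For the step, let $P=N_*^r(K)$ and let $J$ have at least $13+24(r+1)$ variables in each block. Define
$$E[Q]=\frac{1+\eta}{|S_J|}\sum_{x\in S_J}Q(x)-\eta\,Q(0).$$
We must check that $E[pq]\ge0$ for the finitely many pairs $p,q$ from a description of $P$. These functions are nonnegative on $S_J\cup\{0\}$. So for small $\eta$, a pair can fail only if $pq=0$ on $S_J$ and $p(0)q(0)>0$. Suppose there is such a pair. After scaling, $p=\ell+f$ and $q=\ell+f'$, where $f,f'$ are linear forms in $x$. They are nonnegative on $S_J$, and $ff'=0$ there.

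From each block of $J$, delete 12 variables with the smallest coefficients in $f$ and 12 with the smallest coefficients in $f'$. The two sets may overlap. Let $J'$ be the remainder.

Let $h_a$ be the least coefficient of $f$ in block $a$ of $J'$, and put $h=\sum_ah_aX_a$. Any $s\in S$ is represented by a point $x\in S_J$ that uses only variables deleted for $f$. So $h(s)\ge f(x)\ge0$. Let $I$ be the set of blocks in which the coefficients of $f$ on $J'$ are not all equal, and put
$$F=h+\sum_{a\in I}X_a.$$
This form is nonnegative on $S$.

We claim that $F\ne0$. Otherwise $h$ and all $X_a$ with $a\in I$ vanish on $S$. Then $I=\emptyset$ and $h=0$, because $S$ spans $\mathbb R^A$. So $p=\ell$ on points supported on $J'$. But by induction $P$ contains $(1+\eta')\beta_{J'}$ for some $\eta'>0$, and $\ell$ is negative there. This proves the claim.

Define $F'\ne0$ from $f'$ in the same way. Lemma 4.4 gives $s\in S$ with $F(s),F'(s)>0$. No entry of $s$ equals 1. So we can represent $s$ by a point $x\in S_{J'}$ that uses, in each block with $s_a>0$, both a variable of largest coefficient in $f$ and one of largest coefficient in $f'$.

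Then $f(x)\ge h(s)\ge0$, and $F(s)>0$ makes one of these two inequalities strict. Likewise $f'(x)>0$. This contradicts $ff'=0$ on $S_J$. ∎

*Proof of Theorem 5.1.* If $\mathcal H$ is 2-colourable, case 1 holds by Lemma 5.2 and Appendix A. Otherwise Lemma 5.3 shows that $\ell\ge0$ has rank greater than $\lfloor(M-13)/24\rfloor$. When $M$ is a sufficiently large fixed power of $|A|$, this exceeds $n^{1-\varepsilon}$. The promise holds by Lemma 5.2. ∎

Fixing a hypergraph that is not 2-colourable and letting $M$ grow gives $SA_*$ rank at most 2 and $LS_*$ rank $\Omega(n)$. So Worah's simulation has no converse.

## 6 Refutations and the semidefinite operator

The polytopes of Section 5 contain integer points. They are also easy for $LS_{+,*}$, since $E[\ell^2]=24E[\ell]$. The next theorem needs an encoding in which fixing a few variables rules out no point of $S$.

**Theorem 6.1.** *Fix $\varepsilon>0$. Given a polytope $K\subseteq[0,1]^n$ described by rational inequalities written in binary, it is NP-hard to distinguish the following cases.*

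1. *$K$ has an $LS_*$ refutation of rank at most 2.*
2. *$K$ has no $LS_{+,*}$ refutation of rank at most $n^{1/2-\varepsilon}$.*

*This holds even if $K$ is promised to have an $SA_*$ refutation of rank at most 2.*

### 6.1 The polytope

We first turn the conditions $X_a\psi_a\ge0$ into equations. Add coordinates $\sigma_a,\rho_a$ for $a\in A$, and write $\xi=(X,\sigma,\rho)\in\mathbb R^D$, where $D=3|A|$. Let $Q_1,\dots,Q_L$ be the integer quadratic forms
$$4X_af\quad(a\in A,\ f\in\mathcal L_a),\qquad4(X_a\psi_a-\sigma_a\rho_a)\quad(a\in A).$$
By Lemma 4.2 they all vanish on
$$S'=\big\{(s,\sigma,\rho):s\in S,\ \ \sigma,\rho\in\{0,\dots,144\}^A,\ \ \sigma_a\rho_a=s_a\psi_a(s)\text{ for all }a\big\}.$$

**Lemma 6.2.** *Suppose that $\mathcal H$ is not 2-colourable. If two affine functions are nonnegative on $S'$ and neither vanishes identically there, then both are positive at some point of $S'$.*

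*Proof.* For fixed $s$, the pairs $(\sigma_a,\rho_a)$ vary independently. The number $s_a\psi_a(s)$ is a multiple of 12 in $[0,144]$. If it is zero, the pair ranges over points on both coordinate axes. If it is positive, the pair ranges over at least six points of a hyperbola. In neither case are the points collinear.

If just one of the functions involves the pair $(\sigma_a,\rho_a)$, start at a point where the other is positive and vary this pair. If both involve it, choose $s$ with head $a$ and $\psi_a(s)>0$, and vary the pair. Each function vanishes at no more than two points of the hyperbola, so both are positive at some point. Finally, if neither involves any pair, use $\Gamma=24$ to make them linear forms in $X$, and apply Lemma 4.4. ∎

Write $Q_t=\sum_{k=1}^D\xi_kf_{t,k}(\xi)$ with integer linear forms $f_{t,k}$, and put $f_{t,0}=0$. Choose an integer $B=O(D)$ that bounds $\sum_k\xi_k$ and all $|f_{t,k}|$ on $S'$. Let $C\ge B$ be a parameter.

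There are $(D+1)C+B$ *cells*. Cell $j$ has variables $y_{j,0},\dots,y_{j,D}$, which encode its *state*. For each $t\in[L]$ it also has a *block* of $2(C+B)$ *bits* $z_{t,j,l}$. Since $L=O(D^2)$, the number of variables is $n=O(D^3C^2)$. Define the affine functions
$$\xi_k=\sum_jy_{j,k}-C\quad(1\le k\le D),\qquad Z_{t,j}=\sum_lz_{t,j,l}-(C+B).$$
The polytope $K$ is given by
$$\sum_{k=0}^Dy_{j,k}=1,\qquad y_{j,k}=1\Rightarrow Z_{t,j}=f_{t,k}(\xi),\qquad\sum_jZ_{t,j}=C\sum_kf_{t,k}(\xi),\tag{6.1}$$
$$\xi\ge0,\qquad\Gamma=24,\tag{6.2}$$
$$X_{a^+}\ge\delta,\qquad X_{a^-}\ge\delta,\qquad X_b\ge\delta.\tag{6.3}$$
Here $\Lambda$ is large enough that each implication holds throughout the face $y_{j,k}=0$ of the cube. The number $\delta\in(0,1)$ is fixed in (6.4) below.

**Lemma 6.3.** *$K$ always has an $SA_*$ refutation of rank at most 2. If $\mathcal H$ is 2-colourable, then $N_*^2(K)=\emptyset$.*

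*Proof.* Products of two constraints give $Z_{t,j}=\sum_ky_{j,k}Z_{t,j}=\sum_ky_{j,k}f_{t,k}$. Summing over $j$ gives $C\sum_kf_{t,k}=\sum_k(\xi_k+C)f_{t,k}$, that is, $Q_t=0$.

With a third factor we may multiply these equations by affine functions, and we also have $X_{a^-}\sigma_{a^+}\rho_{a^+}\ge0$. So (4.3) gives $X_{a^+}X_{a^-}X_b\le0$. Products of the constraints (6.3) give $X_{a^+}X_{a^-}X_b\ge\delta^3$. This is the $SA_*$ refutation.

A $K$-evaluation has $E[Q_t]=0$ and $E[\sigma_a\rho_a]\ge0$, so it is admissible. It also has $E[X_{a^\pm}X_b]\ge\delta^2$. By Lemma 4.3 and $\Gamma=24$, both inequalities $h^\pm\ge\delta':=\delta^2/6$ are valid on $N_*(K)$. An $N_*(K)$-evaluation would therefore satisfy
$$0\le E[(h^+-\delta')(h^--\delta')]=-24\delta'+\delta'^2<0.\qquad∎$$

### 6.2 Restrictions

From now on $\mathcal H$ is not 2-colourable. Let $T$ be the set of 0-1 points that satisfy (6.1) and have $\xi\in S'$. These points also satisfy (6.2).

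To build a point of $T$ with a given $\xi\in S'$, assign states to the cells in any way that gives the right counts. Then fill each block in any way that gives the right sum. The last equation in (6.1) holds automatically, because $Q_t(\xi)=0$. At each point of $T$, every state occurs in at least $C$ cells, and every block has at least $C$ zeros and $C$ ones.

A *restriction* $F$ fixes the states of some cells and the values of some bits *in those cells*. Its size $|F|$ is the number of fixed cells plus the number of fixed bits, and we always require $|F|<C$. The other cells and bits are *free*. Let $T^F$ be the set of points of $T$ that agree with $F$, and let the *fibre* $T^F_\xi$ consist of those with a given $\xi\in S'$. Every fibre is nonempty.

**Lemma 6.4.** *Let $p,q$ be affine functions, each nonnegative and not identically zero on $T^F$. Then there is a fibre $T^F_\xi$ on which neither vanishes identically.*

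*Proof.* Sample from $T^F_\xi$ by choosing the states of the free cells uniformly subject to the counts, and then the free bits of each block uniformly subject to its sum. This distribution has full support on the fibre. We claim that its mean $\mu(\xi)$ is an affine function of $\xi$.

This is clear for the variables $y_{j,k}$. In a fixed cell, $Z_{t,j}$ is affine in $\xi$. The free cells all have the same mean of $Z_{t,j}$, and this mean is affine in $\xi$ by the last equation of (6.1). Finally, the free bits of a block all have the same mean. This proves the claim.

Now apply Lemma 6.2 to $p\circ\mu$ and $q\circ\mu$. ∎

A single fibre can be covered by two proper faces, for example those on which a bit is 0 and 1. The next lemma removes all such covers that involve a given function. Put $\kappa=6(D+1)$.

**Lemma 6.5.** *Let $|F|+\kappa<C$, let $u\in T^F$, and let $g$ be any affine function. Then $F$ extends to a restriction $F'$ with $u\in T^{F'}$ and $|F'|\le|F|+\kappa$ that has the following property. If $p$ is affine and nonnegative on a fibre $T^{F'}_\xi$, and neither $p$ nor $g$ vanishes identically on this fibre, then neither does $pg$.*

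*Proof.* Say that $\xi\in\mathbb R^D$ is *flat* for a restriction if two conditions hold.

(i) In each block, the free bits all have the same coefficient in $g$.

Given (i), a free cell $j$ in state $k$ contributes to $g$ an amount $g_j(k)$ that is an affine function of $\xi$. The second condition is:

(ii) For each $k$, the difference $g_j(k)-g_j(0)$ is the same for all free cells $j$.

The flat points form an affine subspace, possibly empty, and they remain flat when the restriction is extended. If $\xi\in S'$ is flat, then $g$ is constant on its fibre.

Suppose the property fails for the current restriction, at $\xi$ and $p$. Then $g$ is not constant on the fibre, so $\xi$ is not flat. We will make $\xi$ flat by an extension that agrees with $u$ and adds at most 6 to the size. This raises the dimension of the flat subspace, so it can happen at most $D+1$ times, and the lemma follows.

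Let $w$ maximize $p$ on the fibre. Then $p(w)>0$ and $g(w)=0$. Two kinds of moves at $w$ stay in the fibre:

- a *swap* exchanges a free 0 and a free 1 in one block;
- a *cycle* cyclically permutes the entire contents of two or three free cells.

A move that changes $g$ leads to a point where $p=0$. If two disjoint moves of the same kind both changed $g$, performing both would give $p=-p(w)<0$. So some set of at most two bits in one block meets every swap that changes $g$. Likewise, some set of at most three cells meets every cycle that changes $g$. Fix these bits, the state of their cell, and the states of these three cells, all as in $u$.

We verify flatness using the moves at $w$ among the bits and cells that are still free. None of them changes $g$. At $w$, each block still has a free 0 and a free 1, so the swaps give (i).

At $w$, every state also still occurs in a free cell. Let $j$ be a free cell that has state $k$ at $w$. Cycles of length two show that $g_j(k')-g_j(k)$ depends only on $k,k'$. Calling it $d(k,k')$, they also show that $d(k,k')=-d(k',k)$. Cycles of length three give $d(k,k')+d(k',k'')+d(k'',k)=0$. Hence
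$$g_j(k')-g_j(0)=d(k,k')-d(k,0)=d(0,k'),$$
which is (ii). ∎

### 6.3 The lower bound

The constraints (6.3) cut off every point of $T$, but only slightly. So we must deal with functions that are almost nonnegative on $T$. The following lemma, proved in Appendix B, makes them exactly nonnegative. Put $\gamma=(2(n+2)!)^{-(n+2)}$.

**Lemma 6.6.** *For every affine $p$ on $\mathbb R^n$ and every $\lambda>0$ there is an affine $\tilde p$, the **rounding of $p$ at scale $\lambda$**, such that for all $w\in\{0,1\}^n$:*

1. *if $|p(w)|\ge\lambda$, then $\tilde p(w)\ne0$;*
2. *if $\tilde p(w)\ne0$, then $|p(w)|\ge\gamma\lambda$, and $p(w)$ and $\tilde p(w)$ have the same sign.*

Set
$$R=\lfloor(C-1)/\kappa\rfloor,\qquad\eta_r=(\gamma^32^{-n-1})^{R-r}\quad(0\le r\le R),\qquad\delta=2^{-n}\eta_0.\tag{6.4}$$
The bit size of $\delta$ is polynomial in $n$.

**Lemma 6.7.** *If $\mathcal H$ is not 2-colourable, then $N_{+,*}^R(K)\ne\emptyset$.*

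*Proof.* Let $\beta^F$ be the average of $T^F$, and define the nonempty polytopes
$$P_r=\operatorname{conv}\big\{(1-\eta_r)w+\eta_r\beta^F:\ |F|\le\kappa(R-r),\ w\in T^F\big\}.$$
Since all fibres are nonempty, each $X_a$ is at least $2^{-n}$ at $\beta^F$. Hence $P_0\subseteq K$. By monotonicity it suffices to prove that $P_{r+1}\subseteq N_{+,*}(P_r)$ for $r<R$. By convexity we need only consider a generator of $P_{r+1}$, given by some $F$ and $w$.

Let $E$ be the expectation for the distribution that picks $w$ with probability $1-\eta_{r+1}$, and a uniform point of $T^F$ otherwise. Its mean is the given generator. As it is a true distribution on 0-1 points, only condition 2 of Definition 2.1 needs proof.

Let $p,q$ be nonnegative on $P_r$, and let $u$ minimize $pq$ on $T^F$. If the minimum is nonnegative we are done, so assume $p(u)<0<q(u)$. We will find $u'\in T^F$ with
$$|p(u')q(u')|\ge\frac{\gamma^3}{2\eta_r}\,|p(u)q(u)|.\tag{6.5}$$
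The factor on the right exceeds 1, so the choice of $u$ forces $p(u')q(u')>0$. Then (6.4) gives, as required,
$$E[pq]\ge\eta_{r+1}2^{-n}p(u')q(u')-|p(u)q(u)|\ge0.$$

Let $g$ be the rounding of $q$ at scale $\gamma q(u)$. Apply Lemma 6.5 to $F,u,g$ to obtain $F'$, with $|F'|\le\kappa(R-r)$. Write $\|\cdot\|$ for the maximum absolute value on $T^{F'}$. The generators of $P_r$ that belong to $F'$ show that
$$p\ge-2\eta_r\|p\|\quad\text{and}\quad q\ge-2\eta_r\|q\|\qquad\text{on }T^{F'}.\tag{6.6}$$
Both norms are positive, because $u\in T^{F'}$.

Let $\tilde p,\tilde q$ be the roundings of $p,q$ at scales $\|p\|,\|q\|$. Neither vanishes identically on $T^{F'}$. Both are nonnegative there, by (6.6) and $2\eta_r<\gamma$. By Lemma 6.4, there is a fibre $T^{F'}_\xi$ on which neither vanishes identically.

At a point of this fibre where $\tilde q\ne0$, we have $|q|\ge\gamma\|q\|\ge\gamma q(u)$, and so $g\ne0$. The property in Lemma 6.5 now gives a point $u'$ of the fibre with $\tilde p(u')g(u')\ne0$. By Lemma 6.6 and (6.6),
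$$|q(u')|\ge\gamma^2q(u),\qquad|p(u')|\ge\gamma\|p\|\ge\frac{\gamma}{2\eta_r}|p(u)|.$$
This is (6.5). ∎

*Proof of Theorem 6.1.* We have $n=O(D^3C^2)$ and $R=\lfloor(C-1)/(6D+6)\rfloor$. Take $C$ to be a sufficiently large fixed power of $D$. Then $R\ge n^{1/2-\varepsilon}$, and $K$ can be written down in polynomial time. Lemmas 6.3 and 6.7 complete the reduction. ∎

In particular, unless P = NP, no polynomial time algorithm can find an $LS_*$ refutation of rank at most $n^{1/2-\varepsilon}$ for every system that has one of rank 2. For the same systems, linear programming does find an $SA_*$ refutation of rank at most 3, by Worah's simulation.

## 7 Open Problems

Our refutation instances use an exponentially small $\delta$ and are not translations of CNF formulas. Is it NP-hard to decide whether a CNF has an $LS_*$ refutation of some fixed rank? Can the exponent in Theorem 6.1 be raised to $1-\varepsilon$? The loss there comes from using about $C$ cells with about $C$ bits per block. Finally, is a fixed number of rounds of $LS_*$ hard for a standard relaxation, such as the edge relaxation of the stable set polytope?

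## A The integer hull in Section 5

Let $K$ be the polytope of Section 5, with $\mathcal H$ 2-colourable. We show by downward induction on $t\in\{0,\dots,24\}$ that every $y\in N_*^{24-t}(K)$ with at least $t$ coordinates equal to 1 lies in $K_I$. The case $t=0$ says that $K$ has rank at most 24.

Every such $y$ has $\Gamma(y)\le24$, by (5.1) if $t\ge1$ and by Lemma 5.2 if $t=0$. So for $t=24$ the point $y$ is integral.

For $t<24$, let $I$ be a set of $t$ coordinates equal to 1, and let $E$ be an $N_*^{23-t}(K)$-evaluation with $E[x]=y$. Products of the bounds give $E[x_ix]=0$ when $y_i=0$, and $E[x_ix]=y$ when $y_i=1$. For $y_i>0$, the point $y^{(i)}=E[x_ix]/y_i$ lies in $N_*^{23-t}(K)$ and equals 1 on $I\cup\{i\}$. If $i\notin I$, it lies in $K_I$ by induction.

Since $E[\ell x]=0$, we have $24y=\sum_iE[x_ix]$, and therefore
$$y=\sum_{i\notin I,\ y_i>0}\frac{y_i}{24-t}\,y^{(i)}.$$
The coefficients sum to at most 1, and $0\in K_I$. Hence $y\in K_I$. ∎

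## B Proof of Lemma 6.6

Put $\omega=(n+2)!$. For $1\le i\le n+3$, let
$$\lambda_i=\lambda(2\omega)^{-i},\qquad U_i=\{w\in\{0,1\}^n:|p(w)|\le\lambda_i\}.$$
These sets are nested, and their affine dimensions lie between $-1$ and $n$. So $U_i$ and $U_{i+1}$ have the same affine hull for some $i\le n+2$.

Choose an affine basis of this hull from $U_{i+1}$, and extend it by 0-1 points to an affine basis of $\mathbb R^n$. Let $e$ be the affine function that agrees with $p$ on the first set of points and vanishes on the added points. By Cramer's rule, the barycentric coordinates of any 0-1 point have absolute value at most $(n+1)!$. Hence $|e|\le\omega\lambda_{i+1}=\lambda_i/2$ on $\{0,1\}^n$.

The function $\tilde p=p-e$ vanishes on $U_i$. At every other 0-1 point $|p|>\lambda_i$, so $\tilde p$ is nonzero there and has the sign of $p$. Since $\gamma\lambda\le\lambda_i<\lambda$, both claims follow. ∎
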